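# Chebotarëv-type theorems for signals sparse in the Hermite and Fourier domains, sampled at Gauss–Hermite nodes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We consider signals spanned by the first $N\ge2$ Hermite functions and sampled at the zeros of the Hermite polynomial of order $N$. The rank of every submatrix of the resulting discrete Hermite transform is determined: a minor vanishes only when parity forces it to. This gives the exact spark for every set of available samples. It also shows that a signal which is neither even nor odd has at least $N+1$ nonzero samples and coefficients in total. If the Fourier transform is sampled at the same nodes, every nonzero signal has at least $N$ nonzero time and frequency samples in total. This bound is attained for $N=4$, and no transform of length $N$ admits a bound above $N+1$. No primality of $N$ is needed. The results concern uniqueness from exact samples, and not stability or efficient reconstruction.

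**Keywords:** Chebotarëv's theorem, compressive sensing, Fourier transform, Galois group, Hermite transform, spark, uncertainty principle

## 1. Introduction

The first question about any reconstruction from a reduced set of samples is whether the samples determine the signal. All signals with at most $K$ nonzero coefficients are determined exactly when the *spark* of the measurement matrix, the smallest number of its linearly dependent columns, exceeds $2K$ [2]. Checking this condition is computationally hard in general [3].

Brajović's thesis [1] studies signals sparse in the discrete Hermite transform, such as QRS complexes and ultra-wideband pulses. It formulates uniqueness through the spark and estimates the spark through the coherence index. When a fixed fraction of the $N$ samples is missing, this estimate can certify only $K=O(\sqrt N)$. Guo, Narayan, Zhou and Chen [4] proved stable recovery from about $KN^{2/3}$ random samples, up to logarithmic factors. Neither result decides which sets of samples give uniqueness.

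For the discrete Fourier transform (DFT) of prime length the question has a complete answer. By Chebotarëv's theorem [5], all minors are nonzero. Equivalently, a nonzero signal and its DFT have at least $N+1$ nonzero values in total, which is Tao's uncertainty principle [6]. This fails for every composite $N$, and for square $N$ the total can be as small as $2\sqrt N$ [7]. Later work treats functions with symmetry over finite fields [8], real versions of the theorem [9], and principal minors [10].

We show that at the Gauss–Hermite nodes such theorems hold for every length.

- **Hermite domain.** Theorem 2 gives the rank of every submatrix of the transform. The exact spark follows, as does Tao's inequality for signals that are neither even nor odd. Suitably placed $2K$ samples, or any $4K$ samples, determine every $K$-sparse signal.
- **Fourier domain.** Theorem 3 gives Tao's inequality, with $N$ in place of $N+1$, for the samples of a signal and of its continuous Fourier transform. The map between these samples is the quadrature Fourier transform of [11], which differs from the ordinary DFT. For $N\ne4$, all its minors outside one explicit class are proved to be nonzero. This also gives explicit sets of time and frequency samples that determine a finite Hermite expansion, a problem raised by Kayaalp and Szehr [12].

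The closest earlier idea is due to Emmrich [13], who showed that a highly transitive Galois group of a characteristic polynomial makes all minors of the eigenvector matrix nonzero. Combined with the known Galois groups of Laguerre polynomials [14, 15], it covers the Hermite minors of a single parity when $N$ is even. It does not cover the whole transform, because the zeros come in pairs $\pm t$. Nor does it cover the Fourier case, where the group moves rows and columns simultaneously. We treat both by exchange arguments, supplemented in the Fourier case by trace identities.

Section 2 contains the definitions, and Section 3 establishes the symmetry of the nodes. Sections 4 and 5 treat the Hermite and Fourier domains.

## 2. Basic definitions

### 2.1 Discrete Hermite transform and Fourier samples

Let $\psi_p(t)=(2^pp!\sqrt\pi)^{-1/2}H_p(t)e^{-t^2/2}$ and $j=\sqrt{-1}$. Throughout, $N\ge2$. A *signal* and its unitary Fourier transform are

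$$x(t)=\sum_{p=0}^{N-1}C(p)\psi_p(t),\qquad X(\omega)=\sum_{p=0}^{N-1}(-j)^pC(p)\psi_p(\omega),$$

with $\mathbf C\in\mathbb C^N$. Put $n=\lfloor N/2\rfloor$. The set $\Omega$ of zeros of $H_N$ consists of the pairs $\pm t_1,\dots,\pm t_n$, with $t_i>0$, and of $t_0=0$ when $N$ is odd. The samples of $x$ and $X$ on $\Omega$ form the vectors $\mathbf x$ and $\mathbf X$. The map $\mathbf x\mapsto\mathbf C$ is the discrete Hermite transform, called DHT1 in [1]. The number of nonzero entries of a vector is denoted by $\|\cdot\|_0$.

Define monic integer polynomials by

$$h_0=1,\qquad h_1=u,\qquad h_{p+1}=uh_p-ph_{p-1}.\tag{1}$$

Up to a positive factor depending on $t$, the samples $x(t)$ and $X(t)$ are obtained by applying to $\mathbf C$ the *time row* and the *frequency row*

$$\mathbf a(t)=\Big(\frac{h_p(\sqrt2\,t)}{\sqrt{p!}}\Big)_{p<N},\qquad \mathbf b(t)=\Big((-j)^p\frac{h_p(\sqrt2\,t)}{\sqrt{p!}}\Big)_{p<N}.$$

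Rows are always labelled by their node and domain.

Let $\mathbf J$ be the symmetric tridiagonal $N\times N$ matrix with zero diagonal and $J_{p,p+1}=\sqrt{p+1}$. By (1), $\mathbf a(t)\mathbf J=\sqrt2\,t\,\mathbf a(t)$ for $t\in\Omega$. Hence the $N$ time rows are mutually orthogonal, and so are the $N$ frequency rows. Since $\overline{\mathbf b(t)}=\mathbf b(-t)$, there are weights $\lambda_t>0$ such that

$$\mathbf C^T=\sum_{t\in\Omega}\lambda_t\,x(t)\,\mathbf a(t)=\sum_{t\in\Omega}\lambda_t\,X(t)\,\mathbf b(-t).\tag{2}$$

### 2.2 Reduced set of measurements

Suppose that the samples on a set $\Omega_A\subseteq\Omega$ of size $N_A$ are available. The measurement matrix is $\mathbf A=(\psi_p(t))_{t\in\Omega_A,\,p<N}$.

Let $D_e$ be the number of distinct values $|t|$ with $t\in\Omega_A$, and let $D_o$ be the number of nonzero ones. The samples impose at most $D_e$ conditions on an even signal and at most $D_o$ conditions on an odd signal. A node $t$ of a set is *unpaired* if $-t$ is not in the set.

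## 3. Symmetry of the sampling nodes

A *signed permutation* is a permutation $g$ of $\Omega$ with $g(-t)=-g(t)$. It acts in the same way on the zeros $\sqrt2\,t$ of $h_N$.

Write $h_N(u)=u^{N-2n}P(u^2)$. Then $P(y)$ is proportional to the Laguerre polynomial $L_n^{(-1/2)}(y/2)$ for even $N$, and to $L_n^{(1/2)}(y/2)$ for odd $N$. Two published results will be used.

- For every $n\ge1$, the Galois group of $L_n^{(\pm1/2)}$ over $\mathbb Q$ is $S_n$. This is due to Schur [14] for $n>12$; see Laishram [15] for all $n$.
- There is a prime in $(n,2n)$ for $n\ge2$, and in $(n,2n-2)$ for $n\ge4$ (Bertrand's postulate). For $n\ge7$, the interval $(n,2n)$ contains primes in both classes $\pm1$ modulo $4$ (Breusch [17]).

### 3.1 Theorem on the Galois group

**Theorem 1.** *For $N\ge4$, the Galois group of $h_N$ over $\mathbb Q$ consists of all signed permutations.*

The proof is a ramification argument of a standard kind. Cullinan and Hajir [16] study the analogous group for Legendre polynomials.

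### 3.2 Proof of the theorem

The Galois group maps onto the Galois group $S_n$ of $P$. The kernel $H\subseteq\{\pm1\}^n$ is invariant under permutations of coordinates. Suppose that an element of $H$ changes some but not all signs. Multiplying it by a suitably transposed copy gives a change of exactly two signs, so $H$ contains all even sign changes. It therefore suffices to find such an element, together with an element that changes an odd number of signs.

**Elements supplied by primes.** Let $\ell$ be an odd prime with $N/2<\ell\le N$. The coefficients of $h_\ell$ are $(-1)^k\binom{\ell}{2k}(2k-1)!!$, so $h_\ell\equiv u^\ell \pmod \ell$. Then (1) gives

$$h_N\equiv u^\ell h_{N-\ell}\pmod\ell.$$

For $r<\ell$, the polynomial $h_r$ is squarefree modulo $\ell$, by $h_r'=rh_{r-1}$ and (1). Hence $P(u^2)$ is congruent to $u^{2q}$ times a squarefree polynomial with nonzero constant term, where

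$$q=\tfrac{\ell+1}{2}\ \text{ for even }N,\qquad q=\tfrac{\ell-1}{2}\ \text{ for odd }N.$$

The number $|P(0)|$ is the product of the odd integers up to $N$, so $\ell$ divides it exactly once. By Hensel's lemma, $P(u^2)$ factors over $\mathbb Z_\ell$ into an Eisenstein polynomial of degree $2q$ and a polynomial with unramified roots.

Since $\ell\nmid2q$, the inertia group acts through a single $2q$-cycle $\tau$ on the roots of positive valuation. Negation preserves these roots, has no fixed point, and commutes with $\tau$. It therefore agrees with $\tau^q$ on them. Thus $\tau^q\in H$ changes exactly $q$ signs.

**Some but not all signs.** Bertrand's postulate gives $0<q<n$ for odd $N\ge5$ and for even $N\ge8$. For $N=6$,

$$h_6\equiv(u-6)(u+6)(u^4-5u^2+8)\pmod{13}.$$

The quartic is irreducible, because the discriminant $6$ and the constant term $8$ of $y^2-5y+8$ are nonresidues modulo $13$. So the group contains a $4$-cycle, whose square changes two signs. For $N=4$, the odd sign change found below also serves here.

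**An odd number of signs.** We need $\ell\equiv1\pmod4$ for even $N$, and $\ell\equiv3\pmod 4$ for odd $N$. Breusch's theorem covers $N\ge14$. For smaller lengths take $\ell=3$ if $N=5$, $\ell=5$ if $N=6,8$, and $\ell=7$ if $N=7,9,11,13$.

There remain $N=4,10,12$. If $H$ contained only even sign changes, then $\prod_i\sqrt2\,t_i=\sqrt{|P(0)|}$ would lie in the splitting field of $P$. The only quadratic subfield of that field is $\mathbb Q(\sqrt{\operatorname{disc}P})$, where [18, §6.71]

$$\operatorname{disc}P=2^{n(n-1)/2}\prod_{k=1}^nk^k(2k-1)^{k-1}.$$

The squarefree parts of $(|P(0)|,\operatorname{disc}P)$ in the three cases are $(3,6)$, $(105,35)$ and $(1155,770)$. This is a contradiction. ∎

### 3.3 Invariance of the rank

**Lemma 1.** *Take any set of time and frequency rows, restricted to any set of columns. Applying the same signed permutation to all their nodes does not change the rank.*

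*Proof.* For $N\le3$, the only nontrivial signed permutation is $t\mapsto-t$, which multiplies column $p$ by $(-1)^p$.

For $N\ge4$, multiply column $p$ by $\sqrt{p!}$. The entries become polynomials over $\mathbb Q(j)$ evaluated at zeros of $h_N$. These zeros are real, so the Galois group over $\mathbb Q(j)$ is still the one in Theorem 1. A field automorphism preserves rank. ∎

## 4. Discrete Hermite transform as the domain of sparsity

### 4.1 Theorem on the rank of the measurement matrix

**Theorem 2.** *Let $\Pi\subseteq\{0,\dots,N-1\}$ consist of $K_e$ even and $K_o$ odd indices, and put $K=K_e+K_o$. The signals with coefficients supported in $\Pi$ that vanish on $\Omega_A$ form a space of dimension*

$$\max\{0,\ K-N_A,\ K_e-D_e,\ K_o-D_o\}.\tag{3}$$

*In particular, when $K=N_A$, the corresponding minor is nonzero if and only if $K_e\le D_e$ and $K_o\le D_o$.*

### 4.2 Proof of the theorem

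Fix a nonempty $\Pi$ and restrict all rows to it. Let $\nu(T)$ be the dimension of the space of signals vanishing on $T\subseteq\Omega$, and put $\Omega^*=\Omega\setminus\{0\}$.

**Lemma 2.** *If $T$ consists of a set $B=-B$ and $s$ unpaired nodes, then*

$$\nu(T)=\max\{\nu(B)-s,\ \nu(B\cup\Omega^*)\}.$$

*Proof.* Both terms on the right are lower bounds. By Lemma 1, the dimension for $B$ together with $k$ unpaired nodes depends only on $k$. Call it $\nu_k$. If each of the $s$ nodes lowers the dimension, the first bound is attained.

Otherwise $\nu_{k+1}=\nu_k$ for some $k<s$. Choose $k+1$ unpaired nodes, and let $W$ be the span of their rows and the rows of $B$. Any $k$ of these nodes, together with $B$, already span $W$.

Let $v\in\Omega^*\setminus B$. At least $k$ of the chosen nodes differ from $\pm v$. Adding $v$ to $k$ such nodes gives $k+1$ unpaired nodes, so it does not increase the rank. Hence the row of $v$ lies in $W$. Thus $\nu_k=\nu(B\cup\Omega^*)$, and the second bound is attained. ∎

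**Signals of one parity.** The rows at $t$ and $-t$ are now proportional, so we may keep one node from each pair.

*Case 1: $\Pi$ is odd.* All signals vanish at $0$, so $\nu(\Omega^*)=0$. Lemma 2 with $B=\varnothing$ gives $\nu(\Omega_A)=(K-D_o)_+$.

*Case 2: $\Pi$ is even and $0\in\Omega_A$.* Since $h_p(0)\ne0$ for even $p$, we have $\nu(\{0\})=K-1$. Lemma 2 with $B=\{0\}$ gives $\nu(\Omega_A)=(K-D_e)_+$.

*Case 3: $\Pi$ is even and $0\notin\Omega_A$.* By (2), a nonzero signal can vanish on $\Omega^*$ only if $N$ is odd and $\mathbf C^T$ is proportional to $\mathbf a(0)$. That row has all $n+1$ even entries nonzero. Hence $\nu(\Omega^*)=(K-n)_+$ for every $N$. Since $D_e\le n$, Lemma 2 again gives $\nu(\Omega_A)=(K-D_e)_+$.

**General signals.** Let $\Omega_A$ contain $b$ pairs and $s$ unpaired nodes. Put $z=1$ if it contains $0$, and $z=0$ otherwise. Then

$$D_o=b+s,\qquad D_e=b+s+z,\qquad N_A=2b+s+z.$$

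Let $B=\Omega_A\cap(-\Omega_A)$. A signal vanishes on a symmetric set exactly when its even and odd parts both do. Therefore

$$\nu(B)=(K_e-b-z)_++(K_o-b)_+,\qquad \nu(B\cup\Omega^*)=(K_e-n-z)_+.$$

The first formula can be rewritten as

$$\nu(B)-s=\max\{-s,\ K_e-D_e,\ K_o-D_o,\ K-N_A\}.$$

Since $K_e-n-z\le K_e-D_e$, Lemma 2 yields (3). ∎

### 4.3 Conditions for reconstruction

**Corollary 1.** *For every set of $N_A<N$ available samples,*

$$\operatorname{spark}\mathbf A=\begin{cases}N_A+1,&\Omega_A\cup(-\Omega_A)=\Omega,\\ D_o+1,&\text{otherwise}.\end{cases}$$

*If $2K\le N$, some set of $2K$ samples determines all $K$-sparse signals. If $4K\le N$, every set of $4K$ samples does.*

*Proof.* By (3), columns are dependent exactly when $K>N_A$, $K_e>D_e$ or $K_o>D_o$. There are $n$ odd and $N-n$ even columns, and $D_o\le D_e\le N_A$.

If $D_o<n$, a smallest dependent set consists of $D_o+1$ odd columns. If $D_o=n$, $N$ is odd and $0$ is missing, it consists of the $n+1$ even columns. In the remaining case $\Omega_A\cup(-\Omega_A)=\Omega$, and only $K>N_A$ can occur.

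To achieve uniqueness with $2K$ samples, take positive nodes if $2K\le n$, and include all nonnegative nodes otherwise. Any $4K$ nodes have $D_o\ge2K$. ∎

### 4.4 Uncertainty principle

**Corollary 2.** *A signal that is neither even nor odd satisfies*

$$\|\mathbf C\|_0+\|\mathbf x\|_0\ge N+1.\tag{4}$$

*More precisely, let $Z\subseteq\Omega$ contain $b$ pairs, and let $z\in\{0,1\}$ indicate whether $0\in Z$. There is such a signal with coefficient support exactly $\Pi$ and with zero set exactly $Z$ in $\Omega$ if and only if*

$$K_e>b+z,\qquad K_o>b,\qquad K>|Z|.\tag{5}$$

*A nonzero even or odd signal satisfies $2\|\mathbf C\|_0+\|\mathbf x\|_0\ge2n+2$. Equality occurs for each value $\|\mathbf C\|_0=1,\dots,n$.*

*Proof.* The even and odd parts are nonzero and vanish on $Z\cap(-Z)$. Theorem 2 then gives the first two inequalities in (5). With $\Omega_A=Z$, these say that $K-N_A$ strictly exceeds both $K_e-D_e$ and $K_o-D_o$. Since (3) must be positive, $K>|Z|$, which is (4).

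Conversely, under (5) the term $K-|Z|$ is the strict maximum in (3). Removing an index from $\Pi$, or adding a node to $Z$, therefore gives a proper subspace. A signal outside these finitely many subspaces has the required support and zeros.

A nonzero signal of one parity with $K$ coefficients vanishes on at most $K-1$ pairs. For $K\le n$, an odd signal attains this number. ∎

For instance, suppose that all samples of a $K$-sparse signal are available, but up to $E$ of them are corrupted at unknown positions, where $K,E\ge1$. Ambiguity occurs exactly when some nonzero signal has $\|\mathbf C\|_0\le2K$ and $\|\mathbf x\|_0\le2E$. By Corollary 2, the signal is always determined if and only if $2K+E\le n$.

### 4.5 Relation with the coherence index

**Example 1.** Let $N=200$ and $N_A=120$, values used in [1]. By the Welch bound, the coherence index satisfies $\mu\ge\sqrt{80/(120\cdot199)}$. Hence the condition $K<\frac12(1+1/\mu)$ certifies at most $K=9$, wherever the samples are placed.

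Corollary 1 gives uniqueness for $K\le30$ with every placement. It gives $K\le60$ whenever no two missing samples are mirror images. Both values are sharp.

## 5. Fourier transform as the domain of sparsity

### 5.1 Theorem on time and frequency samples

For $T\subseteq\Omega$, let $U(T)$ be the set of absolute values of its unpaired nodes.

**Theorem 3.**

(i) *For every $N\ge2$, every nonzero signal satisfies*

$$\|\mathbf x\|_0+\|\mathbf X\|_0\ge N.\tag{6}$$

(ii) *Let $N\ne4$, and let $T,T'\subseteq\Omega$ satisfy $|T|+|T'|=N$. Suppose that $U(T)$ and $U(T')$ are different or are both empty. Then the time samples on $T$ and the frequency samples on $T'$ determine the signal.*

Since $U(\Omega\setminus T)=U(T)$, part (ii) is a statement about the matrix of $\mathbf x\mapsto\mathbf X$. For $N\ne4$, a minor can vanish only if its row set and column set have the same nonempty set $U$.

### 5.2 Proof for signals of one parity

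Fix a parity and keep only its columns, $p=2k$ or $p=2k+1$ with $0\le k<w$. Here $w=N-n$ for even parity and $w=n$ for odd parity. Use the node indices $1,\dots,n$, together with $0$ when $w=n+1$.

Let $\mathbf a_i$ be the restriction of $\mathbf a(t_i)$, and put

$$\mathbf b_i=\mathbf a_i\boldsymbol\Lambda,\qquad \boldsymbol\Lambda=\operatorname{diag}((-1)^k).$$

Up to a scalar, $\mathbf b_i$ is the restriction of $\mathbf b(t_i)$. The rows $\mathbf a_i$ are nonzero. They are mutually orthogonal, because $\mathbf a(t_i)\perp\mathbf a(\pm t_l)$ for $l\ne i$.

**Lemma 3.** *Any $w$ of the $2w$ rows $\mathbf a_i,\mathbf b_i$ are linearly independent, unless $N=4$ and the parity is odd.*

*Proof.* We treat two special kinds of sets and then reduce to them.

**Step 1: one row at each index.** Normalize the rows and put $\mathbf R=(\mathbf b_i\mathbf a_l^T)_{i,l}$. This matrix is orthogonally similar to $\boldsymbol\Lambda$, so $\mathbf R^2=\mathbf I$. Choosing $\mathbf b_i$ for $i\in S$ and $\mathbf a_i$ otherwise gives a basis exactly when the principal minor $\det\mathbf R_S$ is nonzero.

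By Lemma 1, among the minors with $S\subseteq\{1,\dots,n\}$ of a given size, either all vanish or none does. So it suffices to find one nonzero linear combination for each size.

*Case 1: $w=n$.* We have

$$\sum_S\xi^{|S|}\det\mathbf R_S=\det(\mathbf I+\xi\mathbf R)=(1+\xi)^{\lceil n/2\rceil}(1-\xi)^{\lfloor n/2\rfloor}.$$

This settles every size except odd $|S|$ with even $n$. Let $n$ be even and let $\mathbf Y$ be diagonal. Differentiate $\det(\mathbf I+\xi(\mathbf I+\theta\mathbf Y)\mathbf R)$ at $\theta=0$, using $(\mathbf I+\xi\mathbf R)^{-1}=(\mathbf I-\xi\mathbf R)/(1-\xi^2)$. The result is

$$\sum_S\xi^{|S|}\det\mathbf R_S\sum_{i\in S}Y_{ii}=(1-\xi^2)^{n/2-1}\big(\xi\operatorname{tr}(\mathbf{YR})-\xi^2\operatorname{tr}\mathbf Y\big).$$

It remains to choose $\mathbf Y$ with $\operatorname{tr}(\mathbf{YR})\ne0$.

For $Y_{ii}=(2t_i^2)^m$, this trace equals $\operatorname{tr}(\boldsymbol\Lambda\mathbf G^m)$, where $\mathbf G$ is the block of $\mathbf J^2$ of the chosen parity. The matrix $\mathbf G$ is symmetric and tridiagonal. Its diagonal entry in column $p$ is $2p+1$, except that it is $N-1$ when $p=N-1$.

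If that last column is not in the block, then $m=1$ gives the trace $-2n$. Otherwise $N$ is even and the parity is odd, and we take $m=2$. The squares of the off-diagonal entries cancel in the alternating sum, leaving

$$\operatorname{tr}(\boldsymbol\Lambda\mathbf G^2)=\sum_{k=0}^{n-2}(-1)^k(4k+3)^2-(2n-1)^2=4n(n-2).$$

This is nonzero unless $N=4$.

*Case 2: $w=n+1$.* The squared entries of $\mathbf a_0$ are proportional to the strictly decreasing numbers $4^{-k}\binom{2k}{k}$. Hence $r=R_{00}$ satisfies $0<r<1$. Cramer's rule gives

$$\sum_{S\not\ni0}\xi^{|S|}\det\mathbf R_S=\det(\mathbf I+\xi\mathbf R)\,\frac{1-r\xi}{1-\xi^2}.$$

For odd $n$ this is $(1-\xi^2)^{(n-1)/2}(1-r\xi)$. For even $n$ it is $(1-\xi^2)^{n/2-1}\big(1+(1-r)\xi-r\xi^2\big)$. In both polynomials the contributions to each coefficient have a common sign, so all coefficients up to degree $n$ are nonzero. Finally, since $\mathbf R^{-1}=\mathbf R$, Jacobi's identity gives $\det\mathbf R_S=\pm\det\mathbf R_{S^c}$. This covers the sets containing $0$.

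Consequently, a set $Z$ with exactly one row at each index $i\ge1$ contains a basis or is contained in one. Its rank is $\min(|Z|,w)$.

**Step 2: both rows or neither at each index $i\ge1$.** Let $S$ be the set of indices at which $Z$ has both rows. At most one further row can be present, at index $0$.

Split the columns according to the sign of $\boldsymbol\Lambda$, into classes of sizes $\lceil w/2\rceil$ and $\lfloor w/2\rfloor$. The rows $\mathbf a_i\pm\mathbf b_i$ are supported on the respective classes. By Theorem 2, the rows indexed by $S$ have rank

$$\min(|S|,\lceil w/2\rceil)+\min(|S|,\lfloor w/2\rfloor)=\min(2|S|,w).$$

If $2|S|<w$, then $|S|<\lceil w/2\rceil$. By Theorem 2, an extra row at index $0$ is then independent of the others already on the first class. So the rank of $Z$ is again $\min(|Z|,w)$.

**Step 3: reduction.** Suppose that a smallest dependent set has size $c\le w$, and let $Z$ consist of all rows in its span. Then $Z$ has rank $c-1<\min(|Z|,w)$, and every $c$-element subset of $Z$ is minimally dependent.

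Suppose that the numbers of rows of $Z$ at two indices $i,l\ge1$ have different parity. Name the two kinds of row $\alpha$ and $\beta$, and order $i,l$, so that $\alpha_i\in Z$, $\alpha_l\notin Z$, and $Z$ contains both or neither of $\beta_i,\beta_l$. If it contains both, then $c\ge3$, since these two rows are independent.

In either case there is a $c$-element set $Z'\subseteq Z$ containing $\alpha_i$ and both or neither of $\beta_i,\beta_l$. The transposition of $i$ and $l$ preserves $Z'\setminus\{\alpha_i\}$, whose span contains $\alpha_i$. By Lemma 1 this span also contains $\alpha_l$, contradicting $\alpha_l\notin Z$.

So $Z$ is of the kind treated in Step 1 or Step 2. Its rank is then $\min(|Z|,w)$, a contradiction. ∎

### 5.3 Proof for general signals

Assume first that $N\ne4$, and let $Z$ be a set of full time and frequency rows. A row of $Z$ is *single* if the row of the same domain at the opposite node is not in $Z$. An index $i\ge1$ is *mixed* if it carries both a single time row and a single frequency row. The *flip* at $i$ is the signed permutation that exchanges only $t_i$ and $-t_i$.

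**Step 1: a set without mixed indices has rank $\min(|Z|,N)$.** We can remove a row without creating a mixed index: remove a single row if there is one, and any row otherwise. Likewise we can add a row, completing a single row to a pair whenever possible. So we may assume $|Z|=N$.

Listing the even columns first, and marking parity by a superscript, we have

$$\mathbf a(\pm t_i)=(\mathbf a_i^e,\ \pm\mathbf a_i^o),\qquad \mathbf b(\pm t_i)=(\mathbf b_i^e,\ \mp j\,\mathbf b_i^o).$$

Rows at $0$ have no odd part. Let $Z$ have $b$ pairs, $s$ single rows and $z\le2$ rows at $0$, so that $2b+s+z=N$. Then $b\le n$ and $b+z\le N-n$, which means $0\le n-b\le s$.

Replace each pair by its even part and its odd part. Regard the determinant as a multilinear polynomial in the signs of the $s$ single rows. The coefficient of a product of $n-b$ signs is obtained by keeping the odd parts of those rows and the even parts of the other single rows. Up to a nonzero factor, it is the product of a determinant of $N-n$ even rows and a determinant of $n$ odd rows. Both are nonzero by Lemma 3.

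Hence some choice of signs gives a basis. The single rows lie at different indices, so all choices of signs are related by flips. By Lemma 1, $Z$ is a basis.

**Step 2: any $N-1$ rows are independent.** Suppose not. Among the dependent sets of smallest size $c\le N-1$, choose $Z$ with the fewest mixed indices. By Step 1 it has a mixed index $i$.

The flip at $i$ gives another minimally dependent set $Z'$. The union $V=Z\cup Z'$ has $c+2$ rows and two independent linear relations, so its rank is at most $c$.

Let $l\ne i$ be any other mixed index of $Z$, carrying the rows $\alpha$ and $\beta$. The set $V\setminus\{\alpha,\beta\}$ has $c$ rows and fewer mixed indices than $Z$. It is therefore independent, and it spans the same space as $V$. It has no row at $l$, so the flip at $l$ fixes it. By Lemma 1, its span also contains the flipped rows of $\alpha$ and $\beta$.

Thus the span of $V$ contains $Z$ together with all four rows at every mixed index of $Z$. This enlarged set has no mixed index and more than $c$ rows. By Step 1 its rank is at least $c+1$, a contradiction.

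**Step 3: the assertions for $N\ne4$.** For a nonzero signal, (2) is a nontrivial linear relation among $\|\mathbf x\|_0+\|\mathbf X\|_0$ rows. Step 2 gives (6).

For (ii), suppose that the corresponding set $Z$ of $N$ rows is dependent. By Step 1 it has a mixed index, so $U(T)$ and $U(T')$ are nonempty. By hypothesis they differ. Hence some index carries a single row $\alpha$ in only one domain.

By Step 2, $\alpha$ lies in the span of $Z\setminus\{\alpha\}$. The flip at its index preserves this set, so the flipped row lies in the same span. A nonzero signal annihilated by $Z$ is then annihilated by $N+1$ rows. It has at most $N-1$ nonzero samples, contradicting (6).

**Step 4: the length $N=4$.** If (6) failed, one of $\mathbf x,\mathbf X$ would have exactly one nonzero entry. By (2), each entry of the other vector would be a nonzero multiple of a product $\mathbf b(t')\mathbf a(t)^T$ with $t,t'\in\Omega$.

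The real part of this product is a positive multiple of an entry of $\mathbf R$ for even parity. Those entries are nonzero, because $\mathbf b_i$ and the rows $\mathbf a_k$, $k\ne l$, form a basis by Lemma 3. So the other vector has four nonzero entries, a contradiction. ∎

### 5.4 Conditions for reconstruction

**Corollary 3.** *Any $N+1$ of the $2N$ time and frequency samples determine an arbitrary signal. If $2K+1\le N$, any $2K+1$ time samples determine a signal among those with $\|\mathbf X\|_0\le K$.*

*Proof.* In both cases, the difference of two solutions has at most $N-1$ nonzero samples in total. It is zero by (6). ∎

By a dimension count, $N-1$ samples never suffice in the first statement, and $2K-1$ never suffice in the second. Both counts are therefore within one of the optimum.

**Example 2.** For $N=4$, the zeros of $h_4$ satisfy $u^2=3\pm\sqrt6$. Up to a constant and the Gaussian factor, the signal $\psi_1+\psi_3$ is $u(u^2-3+\sqrt6)$, and its Fourier transform is $u(u^2-3-\sqrt6)$. Each vanishes on one pair of nodes. Thus equality holds in (6), and $N=4$ must be excluded from part (ii).

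**Example 3.** Let $N=256$. For the ordinary DFT, a comb of $16$ spikes transforms into another comb of $16$ spikes. Hence there is a set of $240$ samples on which two different $8$-sparse signals agree. At the Gauss–Hermite nodes, any $17$ time samples determine a signal with at most $8$ nonzero frequency samples.

## 6. Conclusion

The uniqueness problem for the discrete Hermite transform has been solved for every length and every set of available samples. The only obstruction is the parity of the Hermite functions. The same nodes give an additive time–frequency uncertainty principle for every length, within one of the best possible.

Two questions remain open. Theorem 3 does not decide the minors with $U(T)=U(T')\ne\varnothing$; if these are nonzero for $N\ne4$, then (6) improves to $N+1$ for those lengths. The proofs also give no useful lower bound on the nonzero minors. They therefore do not address additive noise, or efficient reconstruction from the minimal number of samples.
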